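# Linear Bandits in Peer to Peer Networks: Minimax Regret for Every Message Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$ peers that face the same $d$-dimensional linear bandit with adversarially chosen action sets. In each round, every peer receives $B$ bits from one other peer. We prove that, up to logarithmic factors, the minimax regret over $T\ge d$ rounds is
$$\min\Big\{nT,\ d\sqrt{nT}+n\sqrt d+\frac{nd}{B}\Big\}.$$
Thus one-bit messages give regret $\tilde O(d\sqrt{nT}+nd)$, and messages of $\sqrt d$ bits are as good as unlimited communication. When partners are assigned uniformly at random, as in Korda, Szörényi and Li (2016), we obtain regret $\tilde O(d\sqrt{nT}+nd)$ with logarithmically many bits per message. Their theorem uses more than $d^2$ real numbers per message and has an additive term of order $n^3d^3$.

## 1 Introduction

Agents that face a common bandit problem learn faster by pooling their observations. Without a server, the pooling is limited by what one link can carry in one round. For linear bandits the natural summary of the data is a $d\times d$ covariance matrix, which takes a long time to cross a narrow link. Meanwhile the agents must keep acting. We determine how much regret this has to cost.

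**Multi-Agent Linear Bandits** Let $V$ be a set of $n\ge2$ agents, and let $\theta\in\mathbb R^d$ be unknown, with $\|\theta\|\le1$. In round $t=1,\dots,T$:

- agent $i$ is shown a nonempty compact subset $\mathcal D_t^i$ of the unit ball, which may depend on $\theta$ and on all earlier events;
- it plays $x_t^i\in\mathcal D_t^i$ and observes $r_t^i=(x_t^i)^\top\theta+\xi_t^i$;
- the agents exchange messages.

Given everything up to and including the actions of round $t$, the $\xi_t^i$ are independent and 1-subGaussian. The instantaneous and cumulative regrets are
$$\rho_t^i=\max_{x\in\mathcal D_t^i}x^\top\theta-(x_t^i)^\top\theta,\qquad \mathcal R_T=\sum_{t\le T}\sum_{i\in V}\rho_t^i .$$
The horizon $T$ is known.

**Overlay protocols** After round $t$, agent $i$ receives a string of $B$ bits from agent $\sigma_t(i)$, where $\sigma_t$ is a permutation of $V$. In a *scheduled* overlay the agents choose the permutations, possibly at random, but without looking at the bandit data. Under *random gossip* the permutations are independent and uniform. There is no server and no free shared randomness.

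**The cost of short messages** The DCB algorithm of Korda et al. (2016) gossips buffers of covariance matrices, and has regret $\tilde O(d\sqrt{nT}+n^3d^3)$. Streaming such matrices through $B$-bit messages introduces a delay of about $d^2/B$ rounds. The usual analysis charges this delay each time the determinant of the covariance matrix doubles, which gives an additive term $\tilde O(nd^3/B)$. Even one $d$-vector per doubling would give $\tilde O(nd^2/B)$.

**The Distributed Progressive Relabelling Algorithm (DPR)** Our algorithm never shares a covariance matrix. Each agent explores using only the geometry of its own past actions. The network is used to remove the noise from past rewards. It fits regressions to past blocks of rounds, and the fits improve as the blocks age. Poor fits are tolerable because they are soon replaced.

**Main contributions** Theorem 1 bounds the regret of DPR under both overlays. Theorem 8 shows that the bound for scheduled overlays is optimal for every $B$, up to logarithms. The entire cost of limited bandwidth is therefore $\tilde\Theta(nd/B)$, which is the cost of waiting for $\theta$ to be transmitted once.

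## 2 Linear Bandits and the DPR Algorithm

Fix $\delta\in(0,1)$ and put $L=\log(8ndT/\delta)$. We write $\|x\|_A^2=x^\top Ax$. Constants in $O(\cdot)$ are universal.

**Frames and blocks** Time is cut into $P=\lceil T/H\rceil$ *frames* of $H$ rounds. At *level* $\ell\ge0$, the frames are grouped into consecutive *blocks* of $N=2^\ell$ frames. A block $b$ is processed during the $N$ frames that follow it. It is then *finished*, and all agents hold the same vector $w_b\in\mathbb R^d$. We ignore blocks that would not be finished by the start of frame $P$.

Let $\mathcal B_p$ be the set of maximal finished blocks at the start of frame $p$. These blocks partition the frames $1,\dots,p-2$. A block of $N$ frames lies in $\mathcal B_p$ for at most $2N$ values of $p$, since its parent finishes at most $2N$ frames later.

**Sharing Protocol for DPR** For a block $b$ of $N$ frames, let
$$F_b^i(w)=\frac12\sum_{t\in b}\big(w^\top x_t^i-r_t^i\big)^2+\frac Ln\|w\|^2,\qquad F_b=\frac1n\sum_iF_b^i,\qquad F_b^*=\min_wF_b(w),$$
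where $t\in b$ ranges over the rounds of the block. The Hessians $Q_b^i$ of $F_b^i$ and $Q_b$ of $F_b$ have trace at most $\tau=NH+2Ld/n$. Given a width $k\le d$, set
$$\eta=\frac1{12\tau},\qquad a_j=\frac{\eta k^2j}{8d},\qquad \Gamma_j=a_1+\dots+a_j,\qquad\Gamma_0=0 .$$

A *sketch* is a $d\times k$ matrix of uniform random signs. Its columns are independent, and the entries of each column are at least 4-wise independent.

A *solver* for level $\ell$ keeps two vectors $y,z$, known to every agent and initially zero. In the $j$-th frame of processing $b$ it makes the following step.

1. Put $v=(\Gamma_{j-1}y+a_jz)/\Gamma_j$.
2. Draw a fresh sketch $G$, compute $s=(I+\eta G^\top Q_bG)^{-1}G^\top\nabla F_b(v)$, and set $y\leftarrow v-\eta Gs$.
3. Draw a fresh sketch $G'$, compute $s'=G'^\top\nabla F_b(y)$, and set $z\leftarrow\Pi(z-a_jG's'/k)$, where $\Pi$ projects onto the unit ball.

The vector $z$ is carried over from one block to the next. Communication is needed only to agree on the sketches and on the $k$-vectors $s,s'$.

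Each level runs $J=\lceil2L\rceil$ solvers, whose steps are executed one after another. After step $N$, the agents evaluate $F_b$ at the $J$ final vectors $y$ and take the best as $w_b$.

For a large constant $C_0$, the parameters are
$$\begin{aligned}
&\text{scheduled overlay:}&&k=\min\{B,\ d,\ \lceil n^{1/3}/(C_0L)\rceil\},&&H=\Theta(L^5);\\
&\text{random gossip:}&&k=\min\{d,\ \lfloor\sqrt{B/(C_0L)}\rfloor\},&&H=\Theta(L^3).
\end{aligned}\tag{1}$$

**DPR algorithm** We drop the agent index. For a distribution $\pi$ on actions, write $\Sigma_\pi=\mathbb E_{x\sim\pi}xx^\top$. The agent draws $x_t$ privately from a distribution $\pi_t$, and records
$$A_t=\frac1TI+\sum_{t'\le t}\Sigma_{\pi_{t'}},\qquad S_b=\sum_{t\in b}\Sigma_{\pi_t}.$$
Starting from $\hat\theta_0=0$, at the beginning of frame $p$ it computes
$$\hat\theta_p=\arg\min_w\Big\{H\|w-\hat\theta_{p-1}\|^2+\frac1T\|w\|^2+\sum_{b\in\mathcal B_p}\|w-w_b\|_{S_b}^2\Big\}.\tag{2}$$
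This is a regression on the agent's own action distributions, with the predictions of $w_b$ in place of rewards. In each round $t$ of the frame, it chooses among distributions on $\mathcal D_t$
$$\pi_t\in\arg\max_\pi\Big\{\mathbb E_{x\sim\pi}x^\top\hat\theta_p+\alpha\log\det(A_{t-1}+\Sigma_\pi)\Big\}.\tag{3}$$
This is a concave maximisation. The exploration weight is
$$\alpha=\sqrt{\Xi/(ndL)},\qquad\text{where }\ \Xi=dL^2T+nH^2(1+dL/k^2).$$

### 2.1 Results for DPR

**Theorem 1.** *There is a universal constant $C$ such that each of the following holds with probability at least $1-\delta$.*

*(a) With a scheduled overlay and any $B\ge1$,*
$$\mathcal R_T\le C\,d\sqrt{nT}\,L^{3/2}+C\,n\Big(\sqrt d+\frac dB\Big)L^{11}.$$

*(b) With random gossip and any $B\ge C_0L$,*
$$\mathcal R_T\le C\,d\sqrt{nT}\,L^{3/2}+C\,n\Big(\sqrt d+\frac d{\sqrt B}\Big)L^{5}.$$

The first term is the regret of one learner with $nT$ observations. The term $n\sqrt d$ arises because the agents act simultaneously. Only the last term depends on the bandwidth.

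**Corollary 2.** *With a scheduled overlay and $\delta=1/(nT)$,*
$$\mathbb E\mathcal R_T=\tilde O\big(\min\{nT,\ d\sqrt{nT}+n\sqrt d+nd/B\}\big).$$

This follows from Theorem 1(a) and the bound $\mathcal R_T\le2nT$.

#### Communication Complexity

The table omits logarithmic factors.

| Algorithm | Regret | Size of a message |
|---|---|---|
| No sharing | $nd\sqrt T$ | $0$ |
| DCB (Korda et al., 2016) | $d\sqrt{nT}+n^3d^3$ | $d^2$ reals |
| Parallel LinUCB (Chan et al., 2021) | $d\sqrt{nT}+nd$ | centralised |
| DPR, random gossip | $d\sqrt{nT}+n\sqrt d+nd/\sqrt B$ | $B$ bits |
| DPR, scheduled overlay | $d\sqrt{nT}+n\sqrt d+nd/B$ | $B$ bits |

#### Proof of Theorem 1

We may assume $T>2H$ and $nT\ge d^2$, since otherwise $\mathcal R_T\le2nT$ proves the claim. Lemmas 4 and 5 are proved in the appendix, and Proposition 6 after this proof.

**Step 1: Reduce the regret to errors on past blocks.** Let $\bar\rho_t^i$ be the mean of $\rho_t^i$ under $\pi_t^i$, and let
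$$e_p^i=\sum_{b\in\mathcal B_p}\|w_b-\theta\|^2_{S_b^i}.$$

**Proposition 3.** *For arbitrary vectors $w_b$, every agent satisfies*
$$\sum_{t\le T}\bar\rho_t\le4H+4\alpha dL+\frac{8H}{\alpha}\Big(2H+\sum_{p\le P}e_p\Big).$$

*Proof.* Put $u_p=\hat\theta_p-\theta$. For a round $t$ in frame $p$, let $x^*$ be an optimal action, $\bar x$ the mean of $\pi_t$, and $\kappa_t=\operatorname{tr}(A_t^{-1}\Sigma_{\pi_t})$. Differentiating (3) towards the point mass at $x^*$ gives
$$(x^*-\bar x)^\top\hat\theta_p+\alpha\|x^*\|^2_{A_t^{-1}}\le\alpha\kappa_t .$$
We apply $|x^\top u_p|\le\alpha\|x\|^2_{A_t^{-1}}+\|u_p\|^2_{A_t}/(4\alpha)$ to $x^*$ and to $\bar x$. Since $\|\bar x\|^2_{A_t^{-1}}\le\kappa_t$ by Jensen's inequality,
$$\bar\rho_t\le2\alpha\kappa_t+\frac{\|u_p\|^2_{A_t}}{2\alpha}.\tag{4}$$
Concavity of $\log\det$ gives $\kappa_t\le\log\det A_t-\log\det A_{t-1}$. Hence $\sum_t\kappa_t\le d\log(1+T^2)\le2dL$.

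Write $S_p$ for the matrix $S_b$ of the single frame $p$, with $S_0=0$, and let $C_p=I/T+\sum_{q\le p-2}S_q$. The objective in (2) has Hessian $2(HI+C_p)$, and its minimum is at least $H\|u_p-u_{p-1}\|^2$. Evaluating it at $\theta$ therefore gives
$$H\|u_p\|^2+\|u_p\|^2_{C_p}+H\|u_p-u_{p-1}\|^2\le H\|u_{p-1}\|^2+\frac1T+e_p .$$
Summing over $p$,
$$\sum_{p\le P}\Big(\|u_p\|^2_{C_p}+H\|u_p-u_{p-1}\|^2\Big)\le2H+\sum_{p\le P}e_p.\tag{5}$$

Now let $t$ lie in a frame $p\le P-2$. Then $A_t\preceq C_p+S_{p-1}+S_p$, and $S_{p-1}+S_p$ is bounded both by $C_{p+2}$ and by $2HI$. Writing $u_p=u_{p+2}+(u_p-u_{p+2})$, we get
$$\|u_p\|^2_{A_t}\le\|u_p\|^2_{C_p}+2\|u_{p+2}\|^2_{C_{p+2}}+8H\big(\|u_{p+2}-u_{p+1}\|^2+\|u_{p+1}-u_p\|^2\big).$$
By (5), the sum over all such rounds is at most $16H(2H+\sum_pe_p)$. We insert this in (4). The last two frames contribute at most $4H$. ∎

**Step 2: Control the noise and the communication errors.** Put $\nu=7dL/n$. Call a block $b$ *good* if all its rewards have magnitude at most $2L$, and
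$$\sum_iS_b^i\preceq2nQ_b,\qquad F_b(\theta)-F_b^*\le\nu .$$
Whether a block is good is determined before its processing starts.

**Lemma 4.** *With probability at least $1-\delta/4$, all blocks are good.*

If $w^*$ minimises $F_b$, then $\|w-w^*\|^2_{Q_b}=2(F_b(w)-F_b^*)$ for every $w$. Applying this to $w_b$ and to $\theta$, we find that a good block satisfies
$$\sum_i\|w_b-\theta\|^2_{S_b^i}\le8n\big(F_b(w_b)-F_b^*+\nu\big).\tag{6}$$

**Lemma 5.** *Let $c\ge1$ be any constant and $\varepsilon=e^{-cL}$. The constants in (1) can be chosen so that the communication of one frame fits into $H$ rounds, with the following guarantee. If the agents' local inputs have magnitude at most $1/\varepsilon$, then, except with probability $\varepsilon$, all agents obtain the same sketches and the same values of $s$, $s'$ and $F_b(y)$, each coordinate within $\varepsilon$ of its exact value.*

We analyse a repaired run, in which any failed communication is replaced by its exact result. The real run agrees with it until the first failure. The repair does not alter the distribution of the sketches.

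We check that the inputs stay in range on a good block. On the unit ball, $F_b\le\bar F:=T(1+2L)^2+L$. The exact $s$ minimises
$$s\mapsto F_b(v-\eta Gs)+\tfrac\eta2\|s\|^2,$$
whose value at $0$ is $F_b(v)$. An error of $\varepsilon$ per coordinate increases this objective by at most $k(1+kd)\varepsilon^2$, which is at most $1$ for large $c$.

At the first step $v=z$, and afterwards $v$ is a convex combination of $y$ and $z$. By induction $F_b(y)\le\bar F+T$ after every step. The ridge term then gives $\|y\|^2\le n(\bar F+T)$. All inputs are therefore at most $e^{O(L)}$, with a constant independent of $c$. For large $c$, the probability of a failure on some good block is at most $P\varepsilon\le\delta/4$.

**Step 3: Control the optimisation error.** The essential point is that the first term below is paid once per level, and not once per block.

**Proposition 6.** *With probability at least $1-\delta/4$, either some block is not good, or at every level, with $N=2^\ell$,*
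$$\sum_{b\text{ at level }\ell}\big(F_b(w_b)-F_b^*\big)\le\frac{192\,d\tau}{k^2N^2}+\frac{5\nu P}{N}.$$

**Step 4: Sum over levels and agents.** There are $O(L)$ levels. A level has at most $P/N$ blocks, and each is used for at most $2N$ frames. By (6) and Proposition 6,
$$\sum_{i,p}e_p^i\le\sum_\ell16nN\Big(\frac{192\,d\tau}{k^2N^2}+\frac{6\nu P}N\Big)=O\Big(\frac{ndHL}{k^2}+\frac{d^2L}{k^2}+dL^2P\Big),$$
where we used $n\tau/N=nH+2Ld/N$.

We have $HP\le2T$. Also, $d\le\sqrt{nT}$ implies $Hd^2L/k^2\le dL(T+nH^2/k^2)$. Hence $H\sum_{i,p}e_p^i=O(\Xi)$, and Proposition 3 gives
$$\sum_{i,t}\bar\rho_t^i=O\big(nH+\alpha ndL+\Xi/\alpha\big)=O\Big(d\sqrt{nT}L^{3/2}+nHL\Big(\sqrt d+\frac dk\Big)\Big).\tag{7}$$

Since $\rho_t^i\in[0,2]$, the conditional mean of $e^{\rho_t^i/2}$ is at most $e^{\bar\rho_t^i}$. By Markov's inequality, $\mathcal R_T\le2\sum_{i,t}\bar\rho_t^i+2L$ except with probability $\delta/4$. The four failure probabilities add up to at most $\delta$.

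It remains to substitute (1) in (7). Under random gossip, $d/k=O(1+d\sqrt{L/B})$, which proves (b).

With a scheduled overlay, $d/k\le d/B+1+C_0Ld/n^{1/3}$. The last term contributes $O(L^7n^{2/3}d)$ to (7). Because $d^2\le d\sqrt{nT}$,
$$L^7n^{2/3}d\le\big(L^{21/2}n\sqrt d\big)^{2/3}\big(d\sqrt{nT}\big)^{1/3}\le L^{21/2}n\sqrt d+d\sqrt{nT}.$$
This proves (a). ∎

#### Proof of Proposition 6

First consider one exact step on a block with loss $F$ and Hessian $Q$, and condition on everything before the step. Let $y^+,z^+$ be the new vectors and $\varphi=\nabla F(y^+)$. The definition of $s$ gives
$$G^\top\varphi=G^\top\nabla F(v)-\eta G^\top QGs=s.$$
Although $\varphi$ depends on $G$, the sketch still captures its length.

**Lemma 7.** $\ \mathbb E\|s\|^2\ge\frac k4\,\mathbb E\|\varphi\|^2$.

*Proof.* We have $\varphi=\nabla F(v)-\eta QGG^\top\varphi$ and $Q\succ0$, so
$$\varphi=(Q^{-1}+\eta GG^\top)^{-1}Q^{-1}\nabla F(v).$$
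Fix a column $g$ of $G$, and condition on the other columns. This fixes
$$R=\big(Q^{-1}+\eta(GG^\top-gg^\top)\big)^{-1}\preceq Q\qquad\text{and}\qquad\psi=RQ^{-1}\nabla F(v).$$
The Sherman–Morrison formula gives
$$\varphi=\psi-\frac{\eta\,(g^\top\psi)\,Rg}{1+\eta g^\top Rg},\qquad g^\top\varphi=\frac{g^\top\psi}{1+\eta g^\top Rg}.$$
For any $X\succeq0$, 4-wise independence yields
$$\mathbb E\big[(g^\top\psi)^2g^\top Xg\big]=\|\psi\|^2\operatorname{tr}X+2\sum_{l\ne m}\psi_l\psi_mX_{lm}\le3\|\psi\|^2\operatorname{tr}X .$$

Take $X=R$ and use $(1+u)^{-2}\ge1-2u$ for $u\ge0$. This gives
$$\mathbb E(g^\top\varphi)^2\ge(1-6\eta\tau)\|\psi\|^2=\tfrac12\|\psi\|^2.$$
Next take $X=R^2$, whose trace is at most $\tau^2$. By Minkowski's inequality,
$$\mathbb E\|\varphi\|^2\le(1+\sqrt3\,\eta\tau)^2\|\psi\|^2\le2\|\psi\|^2.$$
Hence $\mathbb E(g^\top\varphi)^2\ge\frac14\mathbb E\|\varphi\|^2$. We remove the conditioning and sum over the columns. ∎

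By convexity of $F$ and the definition of $v$,
$$\begin{aligned}
\Gamma_jF(y^+)-\Gamma_{j-1}F(y)-a_jF(\theta)&\le\varphi^\top(\Gamma_jy^+-\Gamma_{j-1}y-a_j\theta)\\
&=-\Gamma_j\eta\|s\|^2+a_j\varphi^\top(z-\theta).
\end{aligned}$$
Given $G$, the vector $G'G'^\top\varphi/k$ has mean $\varphi$. Its mean squared norm is $(1+\frac{d-1}k)\|\varphi\|^2\le\frac{2d}k\|\varphi\|^2$. Projection does not increase the distance to $\theta$, so
$$\tfrac12\mathbb E\big[\|z^+-\theta\|^2\mid G\big]\le\tfrac12\|z-\theta\|^2-a_j\varphi^\top(z-\theta)+\frac{a_j^2d}k\|\varphi\|^2 .$$
Since $\Gamma_j=a_j(j+1)/2$, we have $a_j^2d/k\le\Gamma_j\eta k/4$. We add the last two displays and apply Lemma 7. On a good block, the result is
$$\mathbb E\Big[\Gamma_j(F(y^+)-F^*)+\tfrac12\|z^+-\theta\|^2\Big]\le\Gamma_{j-1}(F(y)-F^*)+\tfrac12\|z-\theta\|^2+a_j\nu.\tag{8}$$

Now compare the actual step with the exact step from the same state and with the same sketches. By the bounds in Step 2, their outputs differ by at most $\varepsilon e^{O(L)}$, and so do their values of the quantity inside the expectation. Also $a_j\nu\ge e^{-O(L)}$. For large $c$, (8) therefore holds for the actual step with $2a_j\nu$ in place of $a_j\nu$.

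Fix a level, and stop at the start of its first block that is not good, if there is one. For one solver that has made $j$ steps on its current block, define
$$W=\tfrac12\|z-\theta\|^2+\Gamma_N\sum_{\text{earlier }b}\big(F_b(y_b)-F_b^*\big)+\Gamma_j(F(y)-F^*)+2\nu\,\Gamma_{\rm rem}.$$
Here $y_b$ is its final vector on block $b$, and $\Gamma_{\rm rem}$ is the total weight $\sum a_{j'}$ of all its remaining steps, in all blocks.

The process $W$ is nonnegative. It does not change when a new block begins, whatever that block contains, because $\Gamma_0=0$. By (8), its conditional mean does not increase at a step. Its initial value satisfies $W_0\le\frac12+2\nu\Gamma_NP/N$.

Each step changes only one solver, so the product of the $J$ processes is also a supermartingale. By Markov's inequality, except with probability $2^{-J}$, some solver ends with $W\le2W_0$. If all blocks are good, this solver has
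$$\sum_b\big(F_b(y_b)-F_b^*\big)\le\frac1{\Gamma_N}+\frac{4\nu P}N .$$
The selected vector satisfies $F_b(w_b)\le F_b(y_b)+2\varepsilon\le F_b(y_b)+\nu$, and $\Gamma_N\ge k^2N^2/(192d\tau)$. A union bound over the levels costs at most $T2^{-J}\le\delta/4$. ∎

## 3 Bandwidth and a Matching Lower Bound

The lower bound combines three arguments of a standard kind. For related ones, see Chan et al. (2021) on simultaneous play, and Amani et al. (2023) and Salgia and Zhao (2023) on communication.

**Theorem 8.** *There is a universal $c_0>0$ such that, for $T\ge d$, every algorithm with $B$-bit messages, under either overlay, has an instance on which*
$$\mathbb E\mathcal R_T\ge c_0\min\Big\{nT,\ d\sqrt{nT}+n\sqrt d+\frac{nd}B\Big\}.$$
*Without the term $nd/B$, this also holds with unlimited communication.*

*Proof.* It suffices to force each term on a separate instance.

**Step 1: The statistical term.** We use Theorem 24.2 of Lattimore and Szepesvári (2020). It implies that on the unit ball of $\mathbb R^r$, with standard Gaussian noise and $m\ge r^2$ pulls, every learner has expected regret at least $r\sqrt m/(16\sqrt3)$ for some $\theta$ in the ball. One learner with $m=nT$ pulls can simulate the network. Taking $r=\min\{d,\lfloor\sqrt{nT}\rfloor\}$ gives $\Omega(\min\{nT,d\sqrt{nT}\})$.

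**Step 2: Simultaneous play.** Draw $\theta$ uniformly from $\{\pm d^{-1/2}\}^d$, and let rewards take the values $\pm1$ with mean $x^\top\theta$. In round $t\le d$, offer every agent the $t$-th coordinate vector and its negative. The sign of $\theta_t$ is independent of all earlier observations, so each agent loses $d^{-1/2}$ in expectation. The total is $n\sqrt d$.

**Step 3: Bandwidth.** Keep the same prior and rewards, but always offer the unit ball. The optimal mean reward is then $1$. Fix the random bits of the agents and of the overlay.

The action $x_t^i$ is determined by the $(t-1)(B+1)$ bits of messages and rewards that agent $i$ has seen. It therefore lies in a set of at most $2^{(t-1)(B+1)}$ vectors that does not depend on $\theta$. For each such vector $x$, the variable $x^\top\theta$ is subGaussian with variance proxy $1/d$. The maximal inequality gives
$$\mathbb E\,(x_t^i)^\top\theta\le\sqrt{2(t-1)(B+1)\log 2\,/\,d}.$$
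This is at most $\frac12$ when $t-1\le d/(16B)$. The total regret is thus at least $nd/(32B)$. ∎

## 4 Related Work and Discussion

**Relationship to existing literature** Gossip was used for multi-armed bandits by Szörényi et al. (2013), and for linear bandits by Korda et al. (2016). Amani and Thrampoulidis (2021) treat general graphs. For arbitrary action sets, Wang et al. (2020) and He et al. (2022) reduce how often agents communicate, but still transmit covariance matrices. Yang et al. (2026) sketch these matrices, and their regret depends on the discarded part of the spectrum. Chan et al. (2021) obtain the additive term $\tilde O(nd)$ with a central learner.

A second line of work economises on communication for fixed or stochastic action sets (Mitra et al., 2022; Hanna et al., 2022; Salgia and Zhao, 2023; Amani et al., 2023; Lau et al., 2026). Those results do not cover action sets chosen adversarially for each agent.

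DPR borrows several tools.

- Reductions from bandits to offline regression are due to Simchi-Levi and Xu (2022) and Xu and Zeevi (2020). Rule (3) is a cumulative form of the log-determinant rule of Foster et al. (2020).
- The solver follows the accelerated proximal extragradient scheme of Monteiro and Svaiter (2013), with random directions as in Nesterov and Spokoiny (2017).
- Yue et al. (2023) compress gradients along common random directions, with rates governed by the spectrum of the Hessian.
- The dyadic blocks follow Bentley and Saxe (1980), the sign sketches Alon et al. (1999), and the parallel inversion Pan and Reif (1985).

What is new here is the progressive relabelling, together with an analysis in which the optimisation error telescopes across adversarial blocks. A level of length $N$ has total optimisation error proportional to $1/N$, and its fits are used for $O(N)$ frames. All levels therefore cost about the same.

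**Discussion** Under random gossip, our bounds match up to logarithms when $B$ is polylogarithmic or $B\ge d$. Between these ranges we do not know whether $d/\sqrt B$ can be replaced by $d/B$.

The leading term of Theorem 1 exceeds that of DCB by a factor $\sqrt L$, and we have not optimised the logarithms in the additive term. Like DCB, our algorithm communicates in every round. It is optimal for a given message size, and we make no claim about total communication. We have not treated the clustered model of Korda et al. (2016).

## A Supplementary Material

### A.1 Proof of Lemma 4

Fix a block $b$. Sums below run over its rounds and over all agents, so $nQ_b=2LI+\sum xx^\top$.

We use the following result of Tropp (2011). If $Y_j$ are adapted symmetric matrices and $U_j$ are predictable ones with $\log\mathbb E_{j-1}e^{Y_j}\preceq U_j$, then $\operatorname{tr}\exp\sum_j(Y_j-U_j)$ is a supermartingale.

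Reveal the actions one at a time. Since $e^{-xx^\top}\preceq I-\frac12xx^\top$, we may take $Y=-xx^\top$ and $U=-\frac12\Sigma_\pi$. Markov's inequality gives
$$\tfrac12\sum_iS_b^i\preceq\sum xx^\top+2LI=nQ_b,$$
except with probability $de^{-2L}$.

Theorem 1 of Abbasi-Yadkori et al. (2011) states that, except with probability $\delta'$,
$$\Big\|\sum\xi x\Big\|^2_{(nQ_b)^{-1}}\le\log\frac{\det(nQ_b)}{\det(2LI)}+2\log\frac1{\delta'}.$$
For $\delta'=e^{-2L}$, the right side is at most $d\log(1+nT)+4L\le5dL$. In that case
$$F_b(\theta)-F_b^*=\frac1{2n}\Big\|2L\theta-\sum\xi x\Big\|^2_{(nQ_b)^{-1}}\le\frac{2L+5dL}n\le\nu .$$

Finally, each reward has magnitude at most $1+2\sqrt L\le2L$, except with probability $2e^{-2L}$. There are at most $2T$ blocks and $nT$ rewards. The total failure probability is at most $6ndTe^{-2L}\le\delta/4$. ∎

### A.2 Proof of Lemma 5

A *number* below is a fixed-point number with $O(L)$ bits, and constants may depend on $c$. A frame contains $O(L^2)$ solver steps and evaluations of $F_b$. It is enough to implement each in $O(L)$ rounds under random gossip, and in $O(L^3)$ rounds with a scheduled overlay. Each failure probability below can be made smaller than $e^{-c'L}$, for any constant $c'$, so a union bound covers the frame.

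**Sketches.** The values of a uniformly random polynomial of degree less than $2q$ over $\mathbb F_{2^r}$, with $r=\lceil\log_2(2d)\rceil$, are $2q$-wise independent. Taking one bit from each of $d$ values gives one column of a sketch. Each coefficient is encoded by the sum, modulo $2^r$, of fresh uniform integers contributed by the agents. Thus a sketch costs $2qk$ exact integer sums.

**The quantities to compute.** Both $s'$ and $F_b(y)$ are averages of locally known quantities. Moreover $s=(I+M)^{-1}h$, where $M$ and $h$ are the averages of
$$M_i=\eta G^\top Q_b^iG\succeq0\qquad\text{and}\qquad h_i=G^\top\nabla F_b^i(v).$$

**Random gossip.** To average one number, each agent rounds its input to a multiple of $\varepsilon'=2^{-\Theta(L)}$. In each round it replaces its value by the mean of that value and the one it receives. This preserves the sum.

If $u_i$ are the deviations from the average, their new sum of squares is $\frac12\sum_iu_i^2+\frac12\sum_iu_iu_{\sigma(i)}$. The second term has mean zero. By Markov's inequality, after $O(L)$ rounds every deviation is below $\varepsilon'/(3n)$, with the required probability.

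Rounding to a multiple of $\varepsilon'/n$ then gives every agent the exact average of the rounded inputs. In particular, integer sums are recovered exactly. Each round adds one bit of precision, so $O(L)$ bits suffice throughout.

Take $q=2$. By (1), a message holds $O(k^2)$ numbers. The agents can therefore average all entries of $M$ and $h$ in parallel, and then solve for $s$ locally. Since $I+M\succeq I$, the error is at most $\varepsilon'e^{O(L)}\le\varepsilon$ for a suitable $\varepsilon'$.

**Scheduled overlay.** Call the simultaneous transmission of $k$ numbers along one permutation an *exchange*. Since $k\le B$, an exchange takes $O(L)$ rounds. Along a binary tree, a group of agents can sum or broadcast $k$-vectors in $O(L)$ exchanges. Taking $q=\Theta(L)$, this computes the sketches, $s'$ and $F_b(y)$ in $O(L^2)$ exchanges. It also computes $s$ when $k=1$.

If $k\ge2$, then (1) gives $n\ge(C_0Lk/2)^3$, and we compute $s$ in three stages.

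*(i) Approximate $M$.* For a column $g$ and a unit vector $u$, Khintchine's inequality gives $\mathbb E(g^\top u)^{2q}\le(2q)^q$. By diagonalising $Q_b^i$ and applying Minkowski's inequality, $\mathbb E(g^\top Q_b^ig)^q\le(2q\tau)^q$. Hence
$$\mathbb P(\eta g^\top Q_b^ig>q)\le6^{-q}.$$
Since $M_i\succeq0$, we may assume that all entries of all $M_i$ have magnitude at most $q$.

Split the agents into teams of $k$. Pad the last team with dummies that hold zero matrices, and let the first team simulate them in separate exchanges. Each team independently draws a uniform shift $u$ modulo $k$ and shares it internally. Member $j+u$ then sends row $j$ of its matrix to member $j$.

The $j$-th members of all teams sum the rows they received and multiply by $k/n$. These $k$ sums use disjoint sets of agents and run in parallel. The first team now holds the rows of an unbiased estimate $\tilde M$ of $M$.

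Each entry of $\tilde M$ is a sum of at most $2n/k$ independent terms of magnitude at most $kq/n$. By Hoeffding's inequality, every entry has error $O(q\sqrt{kL/n})$, with the required probability. For large $C_0$, and including rounding,
$$\|\tilde M-M\|=O\big(\sqrt{k^3L^3/n}\big)\le\tfrac18 .$$

*(ii) Invert the approximation.* Two $k\times k$ matrices $X,Y$, stored by rows, can be multiplied in $O(L)$ exchanges by a grid of $k^2$ agents. Row $l$ of $X$ is broadcast along grid row $l$, and row $m$ of $Y$ along grid column $m$. Agent $(l,m)$ forms $X_{lm}Y_{m\cdot}$, and each grid row sums its vectors.

Let $\Lambda=1+kq\ge\|I+M\|$ and $X=I-(I+\tilde M)/\Lambda$. Then $\|X\|\le1-7/(8\Lambda)$, and
$$(I+\tilde M)^{-1}=\Lambda^{-1}\prod_{l\ge0}\big(I+X^{2^l}\big).$$
Keep $O(\log\Lambda)$ factors. Each has norm at most $2$, so rounding errors are amplified by at most $e^{O(L)}$. In $O(L^2)$ exchanges, the first team thus obtains the rows of a matrix $Z$ within $1/(4\Lambda)$ of this inverse in operator norm. Since $\|(I+\tilde M)^{-1}\|\le\frac87$,
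$$\|I-Z(I+M)\|\le\tfrac87\cdot\tfrac18+\tfrac14<\tfrac12 .$$

*(iii) Refine.* Starting from $s=0$, iterate
$$s\leftarrow s+Z\big(h-(I+M)s\big).$$
The residual is the average of the local vectors $h_i-(I+M_i)s$. Each member of the first team computes one coordinate of the update, and the coordinates are gathered and broadcast. One iteration takes $O(L)$ exchanges and halves the error, up to rounding. After $O(L)$ iterations, all agents hold the same vector, within $\varepsilon$ of $(I+M)^{-1}h$.

The total is $O(L^2)$ exchanges, that is, $O(L^3)$ rounds. ∎
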